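# Knowing Your Regret: Dimension-Free Estimates of Realised Regret for Adversarial Linear Bandits on the Euclidean Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear bandit learner sees its own losses but not those of the best action, so it does not see its regret. We determine, up to logarithms, how accurately it can estimate that regret on the $d$-dimensional Euclidean ball with exact scalar feedback. For every budget $R\ge\sqrt{dT}$, we give an algorithm with high-probability regret $\widetilde O(R)$ whose running estimate has error $\widetilde O(\sqrt{DT(1+|\mathrm{Reg}|/R)})$. Here $D=1$ against oblivious adversaries and $D=d$ against adaptive ones. On a fixed loss sequence, a minimax learner can therefore know the positive part of its regret to within $\widetilde O(\sqrt T)$ in any dimension. Both rates are optimal at every budget and every level of regret, and an adversary that looks at the learner's actions only once already forces the factor $\sqrt d$. Among symmetric convex action sets, only those close to an ellipsoid admit dimension-free estimates.

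## 1 Introduction

In a linear bandit on the Euclidean unit ball $B_2^d$, the learner plays $a_t\in B_2^d$ against a hidden loss vector $\theta_t\in B_2^d$ and observes $Y_t=\langle a_t,\theta_t\rangle$. Its realised regret after $t$ rounds is
$$\mathrm{Reg}_t=\sum_{s\le t}Y_s+\|S_t\|,\qquad S_t=\sum_{s\le t}\theta_s. \tag{1}$$
Bubeck, Cesa-Bianchi and Kakade [2012] proved an $\widetilde O(\sqrt{dT})$ bound in expectation for fixed loss sequences. Mayo [2026] proved the same rate with high probability against adaptive adversaries.

These guarantees do not tell the learner what its regret was, because the second term of (1) is unobserved. We ask how well a learner that keeps its regret small can estimate it. Substituting an unbiased estimate of $S_t$ into the norm can create a bias of order $\sqrt{dT}$, as large as the regret bound itself. Moreover, a successful learner almost stops exploring, so its estimate of $S_t$ becomes much noisier. Nevertheless, a sharp answer is possible. Write $[x]_-=\max\{-x,0\}$.

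**Theorem 1 (Estimating the realised regret).** *Let $2\le d\le T$, $R\ge\sqrt{dT}$ and $\delta\in(0,1)$. Against every nonanticipating adversary, with probability at least $1-\delta$, Algorithm 1 satisfies for all $t\le T$*
$$\mathrm{Reg}_t\le\widetilde O(R),\qquad \bigl|\widehat{\mathrm{Reg}}_t-\mathrm{Reg}_t\bigr|\le\widetilde O\Bigl(\sqrt{DT\bigl(1+[\mathrm{Reg}_t]_-/R\bigr)}\Bigr),$$
*with $D=d$. If the adversary is oblivious, the same estimate satisfies this bound with $D=1$.*

At the minimax budget $R=\sqrt{dT}$, the oblivious error is $\widetilde O(\sqrt T)$ unless the learner is far ahead of every fixed action. The algorithm is not told which kind of adversary it faces.

**Approach.** We estimate $\|S_t\|^2$ by products of loss estimates from distinct rounds, which removes the dimension-dependent bias. Fresh exploration directions suffice when $\|S_t\|$ is large. When it is small, we revisit a list of stored directions with harmonic frequencies.

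The remaining error is the estimation noise along the hindsight comparator. It is large only if that comparator once trailed the learner's leader by a wide margin. Mayo's cover test records these margins and converts them into negative terms in the regret bound. His analysis uses this credit to pay for estimation noise. We keep half of it, so any loss of accuracy is accompanied by negative regret.

**Limits of estimation.** Theorem 9 shows that both rates are optimal. In particular, for $R\le T$ the best worst-case error is $\widetilde\Theta(T\sqrt{D/R})$. For a minimax learner this is $d^{-1/4}T^{3/4}$ against oblivious adversaries and $d^{1/4}T^{3/4}$ against adaptive ones. Thus adaptivity costs only logarithms in the regret on the ball, but a full factor $\sqrt d$ in knowing the regret. Theorem 10 shows that on any symmetric convex body, the oblivious error grows polynomially with the distance to an ellipsoid.

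**Outline.** Sections 2 and 3 give the model and the algorithm. Section 4 proves Theorem 1, and Section 5 gives the lower bounds. The appendices contain the remaining proofs.

### 1.1 Related work

Table 1 lists the closest results.

| Reference | Losses | Regret | Error in the optimal total loss |
|---|---|---|---|
| Maiti, Xu and Jamieson [2026] | fixed vector, unit additive noise | not controlled | $\sqrt{dT}$ |
| Mayo [2026] | adaptive | $\sqrt{dT}$ | no estimate |
| **Theorems 1 and 9** | oblivious | $R$ | $\sqrt{T(1+\lvert\mathrm{Reg}\rvert/R)}$ |
| **Theorems 1 and 9** | adaptive | $R$ | $\sqrt{dT(1+\lvert\mathrm{Reg}\rvert/R)}$ |

*Table 1: Rates on the ball, up to logarithms. Unit additive noise is $\sqrt d$ times the size of a random exact probe, so the first row corresponds to $\sqrt T$ in our model.*

Kong, Valiant and Brunskill [2020] showed that an optimal value can be easier to estimate than an optimal policy. Maiti et al. [2026] estimate the norm of a fixed parameter from $O(d\log(1/\delta)/\varepsilon^2)$ noisy queries. The preprint [OVE, 2026] proves the order $d/\varepsilon^2$ optimal and gives a randomised design that prepares every scale in advance. Our stored directions use that multiscale principle and the sketch of Alon, Matias and Szegedy [1999]. These value-estimation results concern stationary losses and impose no regret constraint.

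Conflicts between regret and inference in stochastic bandits are studied by Bubeck, Munos and Stoltz [2011] and, including on the ball, in [RIT, 2026]. For our target there is no such conflict under i.i.d. losses (Corollary 7). It appears when the losses can reverse direction.

Hardt and Woodruff [2013] show that adaptive inputs defeat linear norm sketches, and Andoni, Krauthgamer and Razenshteyn [2018] relate the sketching of norms to embeddings. Our lower bounds have a similar flavour, but our learner may choose a new measurement on every round. We know of no earlier study of estimating realised regret in adversarial linear bandits.

## 2 Problem setting

The learner knows $d,T,R$ and $\delta$. Let $\mathcal F_t$ contain the adversary's randomness, the learner's initial randomness, and its draws through round $t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. A nonanticipating, or *adaptive*, adversary chooses an $\mathcal F_{t-1}$-measurable $\theta_t\in B_2^d$. It is *oblivious* if its loss sequence is independent of the learner's randomness. In that case the upper-bound analysis conditions on the sequence.

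Put $N_t=\|S_t\|$. The best action through round $t$ is $u_t=-S_t/N_t$, or a fixed unit vector if $N_t=0$. By (1), reporting $\widehat{\mathrm{Reg}}_t=\sum_{s\le t}Y_s+\widehat N_t$ is equivalent to estimating $N_t$.

**Notation.** The letters $c,C$ denote positive absolute constants. Set $L=C_0\log(eT/\delta)$ for a large absolute $C_0$. We write $A\lesssim B$, or $A\le\widetilde O(B)$, when $A\le L^CB$. Unmarked norms are Euclidean, and $[x]_+=\max\{x,0\}$.

## 3 Exploration with stored directions

### 3.1 Sampling and estimating losses

Before play, draw $g_1,\dots,g_d$ independently and uniformly from $\{\pm1\}^d$. Let $H=\sum_{j\le d}1/j$. The state is a vector $x_t$, with direction $e_t=x_t/\|x_t\|$, or a fixed unit vector if $x_t=0$. As in the radial-barrier methods of Bubeck et al. [2012] and Mayo [2026], set
$$p_t=\frac1{1+\|x_t\|},\qquad z_t=(1-p_t)e_t,\qquad G_t=I_d-(1-p_t)e_te_t^{\mathsf T}.$$
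Each round takes one of the following branches.

- *Leader*, with probability $1-p_t$. Play $e_t$ and set $\widehat\theta_t=Y_te_t$.
- *Fresh probe*, with probability $p_t/2$. Play a uniform element $a_t$ of $\{\pm d^{-1/2}\}^d$ and set $\widehat\theta_t=(2d/p_t)Y_tG_ta_t$.
- *Stored probe $j\le d$*, with probability $p_t/(2jH)$. Draw a uniform sign $\varsigma$, play $\varsigma g_j/\sqrt d$, and set $y_{t,j}=(2jH/p_t)\varsigma\sqrt d\,Y_t$.

Every estimate not assigned on a round is zero. Then
$$\mathbb E_ta_t=z_t,\qquad \mathbb E_t\widehat\theta_t=\theta_t,\qquad \mathbb E_ty_{t,j}=\langle g_j,\theta_t\rangle .$$

### 3.2 Choosing when to restart

Let $\beta=4R$ and $x_t^+=x_t-\widehat\theta_t/\beta$. The *gap* of a unit vector $v$ at state $x$ is $\Gamma_x(v)=\|x\|-\langle x,v\rangle\ge0$. The learner keeps a *cover* $f(v)=\alpha-\langle b,v\rangle$, initially the constant $1$.

If $\Gamma_{x_t^+}\le f$ on the sphere, it moves to $x_t^+$. Otherwise it adds $\Gamma_{x_t^+}$ to the cover and restarts from zero. This is the test of Mayo [2026], adapted there from Lee et al. [2020], with a restart replacing his contraction.

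The intervals between restarts are called *runs*. Let $f_t$ be the cover in force on round $t$, and let $\rho_t=\max_{\|v\|=1}f_t(v)$.

**Lemma 2 (Cover geometry).** *Pathwise, for every $t$ and every unit $v$:*

*(a) $1\le f_t(v)\le f_{t+1}(v)$, $\;1/p_t\le2\rho_t$, and $\|G_tv\|^2\le4p_tf_t(v)$.*

*(b) The number $n_t$ of runs meeting $[1,t]$ is at most $1+2\log_2\rho_t$.*

*(c) If $w$ minimises $f_t$ on the sphere, then $\rho_t\|v-w\|^2\le4f_t(v)$.*

Appendix A gives the proof.

### 3.3 Reporting the regret

The following sums are never reset:
$$\widehat S_t=\sum_{s\le t}\widehat\theta_s,\qquad Q_t=\|\widehat S_t\|^2-\sum_{s\le t}\|\widehat\theta_s\|^2,\qquad Q_{t,r}=\frac1r\sum_{j\le r}\Bigl\{\Bigl(\sum_{s\le t}y_{s,j}\Bigr)^2-\sum_{s\le t}y_{s,j}^2\Bigr\}.$$
Both $Q_t$ and $Q_{t,r}$ estimate $N_t^2$. Put $\sigma_t^2=T\rho_t$, and let $\Lambda=L^{C_1}$ be the factor supplied by Lemma 6. Define $\widetilde N_t\ge0$ and the estimate $\widehat N_t$ by
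$$\widetilde N_t^2=\max\Bigl\{0,\;Q_t-\Lambda\sqrt d\,\sigma_t^2,\;\max_{r\le d}\frac{Q_{t,r}-\Lambda\sqrt r\,\sigma_t^2}{1+\Lambda/\sqrt r}\Bigr\},\qquad \widehat N_t=\min\{\widetilde N_t,\|\widehat S_t\|,t\}. \tag{2}$$
The cap $\|\widehat S_t\|$ protects against an adversary that has learnt the stored directions. The choice of $\Lambda$ does not affect play.

> **Algorithm 1: Radial exploration with a regret estimate**
>
> Draw $g_1,\dots,g_d$. Set $x_1=0$ and $(\alpha,b)=(1,0)$. For $t=1,\dots,T$:
>
> 1. Play and form the estimates as in Section 3.1.
> 2. With $\rho_t=\alpha+\|b\|$, report $\widehat{\mathrm{Reg}}_t=\sum_{s\le t}Y_s+\widehat N_t$.
> 3. Set $x^+=x_t-\widehat\theta_t/\beta$.
> 4. If $\|b-x^+\|\le\alpha-\|x^+\|$, set $x_{t+1}=x^+$. Otherwise set $x_{t+1}=0$ and $(\alpha,b)\leftarrow(\alpha+\|x^+\|,\,b+x^+)$.

### 3.4 Computation

Prefix sums give all the $Q_{t,r}$ at once, so a round takes $O(d)$ operations. The learner stores $d^2$ signs and $O(d)$ real numbers.

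## 4 Error analysis

If $T<L^{10}$, Theorem 1 follows from $\mathrm{Reg}_t\le2T$ and $|\widehat N_t-N_t|\le T$. We therefore assume $T\ge L^{10}$. The cap at $t$ in (2) can only reduce the error, so we ignore it. Write
$$M_t=\widehat S_t-S_t,\qquad F_t=1+[\mathrm{Reg}_t]_-/R .$$
We first bound the cover, which governs the noise, by the realised regret.

**Proposition 3 (The regret controls the cover).** *Against every adaptive adversary, with probability at least $1-\delta/2$, for all $t\le T$ and all unit $v$,*
$$\mathrm{Reg}_t\lesssim R,\qquad f_t(v)\lesssim F_t+\frac{N_t+\langle v,S_t\rangle}{R}.$$
*In particular,*
$$f_t(u_t)\lesssim F_t,\qquad \rho_t\lesssim F_t+N_t/R. \tag{3}$$

### 4.1 Proofs of Proposition 3 and Theorem 1

**Step 1: Decompose the regret.** For every unit $v$,
$$\mathrm{Reg}_t-N_t-\langle v,S_t\rangle=\sum_{s\le t}\langle z_s-v,\widehat\theta_s\rangle+\langle v,M_t\rangle+\sum_{s\le t}\bigl(Y_s-\langle z_s,\widehat\theta_s\rangle\bigr). \tag{4}$$
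Two lemmas, proved in Appendices A and B, control the right-hand side.

**Lemma 4 (Restart credit).** *Pathwise,*
$$\sum_{s\le t}\langle z_s-v,\widehat\theta_s\rangle\le n_t\beta\log(3\rho_t)+\frac1\beta\sum_{s\le t}p_s\|\widehat\theta_s\|^2-\beta\{f_t(v)-1\}.$$

**Lemma 5 (Uniform noise bounds).** *Against every adaptive adversary, with probability at least $1-\delta/2$, all $t\le T$ and all unit $v$ satisfy $\rho_t\le\rho_*:=L^5\sqrt{T/d}$ and*
$$|\langle v,M_t\rangle|\lesssim\sqrt{dTf_t(v)},\qquad \sum_{s\le t}p_s\|\widehat\theta_s\|^2\lesssim dT,\qquad \Bigl|\sum_{s\le t}\bigl(Y_s-\langle z_s,\widehat\theta_s\rangle\bigr)\Bigr|\lesssim\sqrt T .$$

**Step 2: Keep half of the credit.** Work on the event of Lemma 5. Since $\sqrt{dT}\le R$, the right-hand side of (4) is at most
$$\widetilde O(R)+\widetilde O(R)\sqrt{f_t(v)}-4Rf_t(v)\le\widetilde O(R)-2Rf_t(v).$$
Taking $v=u_t$ bounds the regret, and rearranging bounds $f_t(v)$. This proves Proposition 3. For the remaining steps we fix $t$ and usually omit it.

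**Step 3: Bound the error against adaptive adversaries.** Put $m=\|\widehat S\|$. By Lemma 5 and (3),
$$m\ge N-|\langle u,M\rangle|\ge N-\widetilde O(\sqrt{dTF}).$$
For the other direction, choose a unit $v$ with $m=-\langle v,\widehat S\rangle$, and put $\gamma=N+\langle v,S\rangle\ge0$. Then
$$m-N=-\gamma-\langle v,M\rangle\le-\gamma+\widetilde O\bigl(\sqrt{dT(F+\gamma/R)}\bigr)\lesssim\sqrt{dTF}+dT/R .$$
As $dT/R\le\sqrt{dT}$, we obtain $|m-N|\lesssim\sqrt{dTF}$. With (3), this also gives $\rho\lesssim F+m/R$.

Lemmas 2(a) and 5 give $\sum_{s\le t}\|\widehat\theta_s\|^2\lesssim dT\rho$. Hence $\widetilde N^2\ge m^2-\widetilde O(dT\rho)$, and
$$m-\widetilde N\lesssim\min\Bigl\{m,\ \frac{dTF}m+\frac{dT}R\Bigr\}\lesssim\sqrt{dTF}.$$
Since $\widehat N=\min\{\widetilde N,m\}$, Theorem 1 follows with $D=d$.

**Step 4: Use obliviousness to estimate the squared norm.** For a fixed loss sequence, $u_t$ is deterministic and the stored directions are independent of the losses. Appendix B deduces the following.

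**Lemma 6 (Squared-norm estimates).** *There is an absolute $C_1$ such that, with $\Lambda=L^{C_1}$, the following holds against every oblivious adversary. With probability at least $1-\delta$, the event of Lemma 5 occurs and, for all $t\le T$ and $r\le d$,*
$$\begin{aligned}|\langle u_t,M_t\rangle|&\le\Lambda\sqrt{Tf_t(u_t)},\\ |Q_t-N_t^2|&\le\Lambda\bigl(N_t\sqrt{Tf_t(u_t)}+\sqrt d\,\sigma_t^2\bigr),\\ |Q_{t,r}-N_t^2|&\le\Lambda\bigl(N_t^2/\sqrt r+\sqrt r\,\sigma_t^2\bigr).\end{aligned}$$

On this event, every entry of the maximum in (2) is at most $N^2+\Lambda N\sqrt{Tf(u)}$. By (3), $\widehat N\le N+\widetilde O(\sqrt{TF})$. The first inequality of the lemma gives $\|\widehat S\|\ge N-\widetilde O(\sqrt{TF})$. It remains to bound $N-\widetilde N$. When this is positive, it is at most $(N^2-\widetilde N^2)/N$.

**Step 5: Treat small norms with stored directions.** Suppose $N\le\sqrt d\,\sigma$. Then $N\le R\sqrt\rho$, so (3) gives $\rho\lesssim F+\sqrt\rho$. Thus $\rho\lesssim F$ and $\sigma\lesssim\sqrt{TF}$.

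If $N<\sigma$, we are done. Otherwise take $r=\lfloor N^2/\sigma^2\rfloor\in[1,d]$. Using $(1-x)/(1+x)\ge1-2x$ for $x\ge0$,
$$N^2-\widetilde N^2\le2\Lambda\bigl(N^2/\sqrt r+\sqrt r\,\sigma^2\bigr)\le5\Lambda N\sigma .$$
Hence $N-\widetilde N\lesssim\sqrt{TF}$.

**Step 6: Treat large norms with fresh directions.** Suppose $N>\sqrt d\,\sigma$. The entry containing $Q$ gives
$$N-\widetilde N\le\Lambda\sqrt{Tf(u)}+2\Lambda\,\frac{\sqrt d\,T\rho}{N}.$$
By (3), either $\rho\lesssim F$ or $\rho\lesssim N/R$. In the first case, the last fraction is at most $\sigma\lesssim\sqrt{TF}$. In the second, it is $\widetilde O(\sqrt d\,T/R)\le\widetilde O(\sqrt T)$. This proves Theorem 1 with $D=1$. ∎

### 4.2 Observable error bars

**Corollary 7.** *The following hold for Algorithm 1.*

*(a) On the event of Theorem 1, the error bound also holds with $\widehat{\mathrm{Reg}}_t$ in place of $\mathrm{Reg}_t$ on its right-hand side.*

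*(b) On the same event, $\bigl|[\widehat{\mathrm{Reg}}_t]_+-[\mathrm{Reg}_t]_+\bigr|\lesssim\sqrt{DT}$.*

*(c) For i.i.d. losses with mean $\mu$, with probability at least $1-2\delta$, $\bigl|\widehat N_T/T-\|\mu\|\bigr|\lesssim T^{-1/2}$.*

*Proof.* Put $\widehat F=1+[\widehat{\mathrm{Reg}}_t]_-/R$. Since $\sqrt{DT}\le R$, Theorem 1 gives $F\le\widehat F+\widetilde O(\sqrt F)$. Hence $F\lesssim\widehat F$, proving (a).

Part (b) is immediate when $\mathrm{Reg}_t\ge0$. When $\mathrm{Reg}_t=-x<0$,
$$\widehat{\mathrm{Reg}}_t\le-x+\widetilde O\bigl(\sqrt{DT}+\sqrt{DTx/R}\bigr)\lesssim\sqrt{DT}.$$

For (c), regret against a minimiser of $\langle\cdot,\mu\rangle$ is a submartingale with bounded increments. Azuma's inequality gives $\mathrm{Reg}_T\ge-\widetilde O(\sqrt T)$, so $F_T\lesssim1$. Lemma 11 below gives $\|S_T-T\mu\|\lesssim\sqrt T$. ∎

Part (c) concerns the parameter-noise model of Ezer, Peled-Cohen and Mansour [2026]. There, a learner with regret $\widetilde O(\sqrt{dT})$ obtains the optimal value at the one-dimensional rate.

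## 5 Lower bounds

A *transcript* consists of the learner's random seed, actions and feedback. We use two Gaussian facts.

- **(G1)** Suppose a Gaussian vector is measured by adaptively chosen linear functionals. Its law given the transcript is the Gaussian law obtained by treating the realised functionals as fixed.
- **(G2)** If a Gaussian vector $Z$ has covariance trace $V>0$, then $\mathbb P(\|Z\|^2\le\epsilon V)\le\sqrt{e\epsilon}$. This follows from $\mathbb Ee^{-\lambda\|Z\|^2}\le(1+2\lambda V)^{-1/2}$ and Markov's inequality.

Gaussian losses are scaled by $\nu=c/\sqrt{\log T}$, so that all of them are feasible except with probability $T^{-4}/100$. The actual adversary replaces an infeasible loss by zero. We analyse the unmodified model, extending the learner arbitrarily to all real feedback.

### 5.1 Regret that leaves no trace

**Proposition 8 (Invisible regret).** *Let $2\le d\le T$. For every learner, there are an i.i.d. adversary and an adaptive adversary whose transcripts are within total variation $1/10$. With probability at least $9/10$, the first gives $|\mathrm{Reg}_T|\le C\sqrt T$. With probability at least $9/10$, the second gives $\mathrm{Reg}_T\ge c\sqrt{dT/\log T}-C\sqrt T$.*

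*Proof.* The first adversary draws independent losses from $\mathcal N(0,\nu^2I_d/d)$. The second works in blocks of $m=\lfloor d/2\rfloor$ rounds and starts each block with a draw from that law. After each round, it redraws only the component along the action just played.

By induction, the second adversary's next loss still has law $\mathcal N(0,\nu^2I_d/d)$ given the learner's history. The two unmodified transcripts therefore have the same law. In both, $\sum_tY_t$ is a martingale with variance at most $T$. Under the first, $\mathbb E\|S_T\|^2\le T$.

Under the second, apply (G1). In each complete block, the part of the initial draw orthogonal to the block's actions is never measured or changed. It is independent of the remaining variables and enters $S_T$ exactly $m$ times. The conditional covariance of $S_T$ therefore has trace at least $\lfloor T/m\rfloor m^2\nu^2/2\ge c\nu^2dT$. Now use (G2) and (1). ∎

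Consequently, in high dimension, a regret certificate valid against adaptive adversaries must report $\widetilde\Omega(\sqrt{dT})$ even on pure noise.

### 5.2 The trade-off between regret and accuracy

**Theorem 9 (Optimality at every budget and level).** *Let $2\le d\le T$ and $\sqrt{dT}\le R\le h\le2T$. Suppose a learner has $\mathbb E\,\mathrm{Reg}_T\le R$ on every deterministic loss sequence. For $D=1$ there is an oblivious adversary, and for $D=d$ there is an adversary that inspects the past actions at most once, such that with probability at least $1/3$,*
$$|\mathrm{Reg}_T|\le Ch\qquad\text{and}\qquad\bigl|\widehat{\mathrm{Reg}}_T-\mathrm{Reg}_T\bigr|\ge c\sqrt{\frac{DTh}{R\log T}}.$$

The choice $R=h=2T$ covers learners with no regret constraint.

The construction has two phases. In the first, a drift makes exploration expensive. As in the lower bound of Mayo [2026], noise along the drift prevents the learner from probing cheaply. The second phase cancels the drift, so the poorly measured perpendicular sum now determines $N_T$.

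For $D=d$, the adversary cancels either the true first-phase sum or an independent draw from the learner's posterior for that sum. These two choices produce the same transcript law. Appendix C gives the proof.

### 5.3 Other action sets

Let $K\subset\mathbb R^d$ be a symmetric convex body, and let $\|\theta\|_*=\max_{a\in K}\langle a,\theta\rangle$. With actions in $K$ and losses satisfying $\|\theta_t\|_*\le1$, identity (1) holds with the norm $\|\cdot\|_*$.

Let $\mathcal E_T(K)$ be the infimum of the errors that a learner can guarantee with probability $2/3$ on every deterministic sequence. No regret constraint is imposed. Theorem 1 with $R=T$ gives $\mathcal E_T(B_2^d)\le\widetilde O(\sqrt T)$.

The Gaussian type-2 and cotype-2 constants $\mathsf T,\mathsf C$ are the least numbers such that
$$\mathsf C^{-2}\sum_i\|x_i\|_*^2\le\mathbb E\Bigl\|\sum_i\zeta_ix_i\Bigr\|_*^2\le\mathsf T^2\sum_i\|x_i\|_*^2$$
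for all finite families $(x_i)$, where the $\zeta_i$ are independent standard normals. Kwapień's theorem [1972] states that the Banach–Mazur distance $d_{\mathrm{BM}}(K)$ from $K$ to the ball is at most $\mathsf T\mathsf C$.

**Theorem 10 (Dimension-free estimates require a near-ellipsoid).** *For $d\ge2$ and $T\ge d^4$,*
$$\frac{\mathcal E_T(K)}{\sqrt T}\ \ge\ \frac{c\max\{\mathsf T,\mathsf C\}}{\log T}-C\ \ge\ \frac{c\sqrt{d_{\mathrm{BM}}(K)}}{\log T}-C .$$

Appendix D gives the proof. For the $\ell_p$ ball, the coordinate vectors show that $\max\{\mathsf T,\mathsf C\}\ge cd^{|1/2-1/p|}/\sqrt{\log d}$. Thus $p=2$ is the only fixed exponent with a dimension-free rate.

## 6 Discussion

On the ball, the accuracy with which a learner can know its regret depends on the regret budget, on how far the learner is ahead, and on whether the adversary can react. Theorems 1 and 9 determine all three dependencies up to logarithms.

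Unlike Mayo's algorithm, ours uses the horizon, and we have not optimised its logarithmic factors. Theorem 10 gives only a necessary condition. Determining $\mathcal E_T(K)$ for general bodies remains open.

## A Cover geometry and restart credit

**Proof of Lemma 2.** (a) The cover starts at $1$ and receives nonnegative additions. The update ensures $\Gamma_{x_t}\le f_t$. Evaluating at $-e_t$ gives $2\|x_t\|\le\rho_t$, so $1/p_t\le2\rho_t$. With $q=\langle v,e_t\rangle$,
$$\|G_tv\|^2=1-q^2+p_t^2q^2\le\|v-z_t\|^2+p_t^2=2p_t^2+2p_t\Gamma_{x_t}(v)\le4p_tf_t(v).$$

(b) We use Mayo's doubling argument. Let $\mathcal D=\alpha^2-\|b\|^2$, initially $1$. A restart at $x=x_t^+$ increases $\mathcal D$ by $2(\alpha\|x\|-\langle b,x\rangle)$. If $\|x\|\le\alpha$, squaring the failed test $\|b-x\|>\alpha-\|x\|$ shows that this increase exceeds $\mathcal D$. If $\|x\|>\alpha$, the increase is at least $2\alpha(\alpha-\|b\|)\ge\mathcal D$. Hence $2^{n_t-1}\le\mathcal D\le\rho_t^2$.

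(c) We have $f_t(v)=f_t(w)+\frac12\|b\|\,\|v-w\|^2$ and $\rho_t=f_t(w)+2\|b\|$. Therefore
$$\rho_t\|v-w\|^2\le4f_t(w)+4\{f_t(v)-f_t(w)\}=4f_t(v).\qquad∎$$

**Proof of Lemma 4.** Let $\Psi(x)=\|x\|-\log(1+\|x\|)$. Then $\nabla\Psi(x_s)=z_s$ and $\nabla^2\Psi(x)\preceq I_d/(1+\|x\|)$.

Every branch satisfies $p_s\|\widehat\theta_s\|\le2d\le\beta/2$. Thus $1+\|x\|$ lies between $1/(2p_s)$ and $3/(2p_s)$ on the segment from $x_s$ to $x_s^+$. Taylor's theorem gives
$$\Psi(x_s^+)\le\Psi(x_s)-\langle z_s,\widehat\theta_s\rangle/\beta+p_s\|\widehat\theta_s\|^2/\beta^2.$$
Sum this over a run $I$, truncated at $t$, whose last proposed state is $x$. Since $\sum_{s\in I}\widehat\theta_s=-\beta x$,
$$\sum_{s\in I}\langle z_s-v,\widehat\theta_s\rangle\le\beta\log(1+\|x\|)-\beta\Gamma_x(v)+\frac1\beta\sum_{s\in I}p_s\|\widehat\theta_s\|^2 .$$
Here $1+\|x\|\le3\rho_t$. The gaps of the runs completed before round $t$ sum to $f_t(v)-1$, and the last gap is nonnegative. Summing over runs proves the lemma. ∎

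## B Concentration

### B.1 A Bernstein bound along runs

The next lemma is the Hilbert-space Bernstein inequality of Pinelis [1994, Theorem 3.3], applied after centring.

**Lemma 11.** *Let $X_1,\dots,X_n$ be adapted Euclidean vectors. Suppose $\mathbb E_s\|X_s\|^k\le k!\,A^2B^{k-2}$ for all integers $k\ge2$, with $A,B$ deterministic. With probability at least $1-2e^{-L}$,*
$$\max_{t\le n}\Bigl\|\sum_{s\le t}(X_s-\mathbb E_sX_s)\Bigr\|\le CL(A\sqrt n+B).$$

Since $T\ge L^{10}$ and $d\le T$, we have $\rho_*\le T$ and $d\rho_*\le L^5T$. Call a sequence *tame* if, on rounds with $\rho_s\le\rho_*$, it satisfies the moment condition with $A\lesssim1$ and $B\lesssim\sqrt T$.

Let $\kappa_s>0$ be predictable, nondecreasing, and equal to a single value $\kappa_I$ on each run $I$. Suppose $X_s/\kappa_s$ is tame. For each $i\le1+2\log_2T$, multiply it by the predictable indicator that $s$ lies in run $i$ and $\rho_s\le\rho_*$. Lemmas 11 and 2(b) give, whenever $\rho_t\le\rho_*$,
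$$\Bigl\|\sum_{s\in I,\,s\le t}(X_s-\mathbb E_sX_s)\Bigr\|\lesssim\kappa_I\sqrt T,\qquad \Bigl\|\sum_{s\le t}(X_s-\mathbb E_sX_s)\Bigr\|\lesssim\kappa_t\sqrt T. \tag{5}$$
When $A$ and $B/\sqrt T$ are absolute constants, the factor hidden in the first bound is $CL$. Below we intersect at most $CT^3$ events, each of failure probability at most $2e^{-L}$. The choice of $C_0$ pays for this union bound.

### B.2 Proof of Lemma 5

For a uniform sign vector $\varepsilon$, the Cauchy–Schwarz and Khintchine inequalities give
$$\mathbb E|\langle\varepsilon,y\rangle\langle\varepsilon,y'\rangle|^k\le2^kk!\,\|y\|^k\|y'\|^k.$$
On a fresh probe, $\widehat\theta_s=(2/p_s)G_s\varepsilon\langle\varepsilon,\theta_s\rangle$. Hence, for predictable $v$ with $\|v\|\le1$,
$$\begin{aligned}\mathbb E_s|\langle v,\widehat\theta_s\rangle|^k&\le1+k!\,4^k\|G_sv\|^kp_s^{1-k},\\ \mathbb E_s\|\widehat\theta_s\|^k&\le1+k!\,4^kd^{k/2}p_s^{1-k},\\ \mathbb E_s(p_s\|\widehat\theta_s\|^2)^k&\le1+k!\,(8d)^kp_s^{1-k}.\end{aligned}$$
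By Lemma 2(a) and $\|G_sz_s\|\le p_s$, the following sequences are tame with absolute constants, for any predictable unit vectors $v_s$:
$$\frac{\langle v_s,\widehat\theta_s\rangle}{\sqrt{f_s(v_s)}},\qquad \frac{\widehat\theta_s}{\sqrt{d\rho_s}},\qquad \frac{p_s\|\widehat\theta_s\|^2}{d\sqrt T},\qquad Y_s-\langle z_s,\widehat\theta_s\rangle. \tag{6}$$
The last sequence is centred, and $\mathbb E_s[p_s\|\widehat\theta_s\|^2]\le1+2d$. So (5) proves the last two claims of the lemma while $\rho_t\le\rho_*$.

*All directions.* Consider a run with cover $f$, maximum $\rho\le\rho_*$ and minimiser $w$. Let $M^I$ be the sum of $\widehat\theta_s-\theta_s$ over any prefix of that run. The first two sequences in (6) give
$$|\langle w,M^I\rangle|\le CL\sqrt{Tf(w)},\qquad \|M^I\|\le CL\sqrt{dT\rho}. \tag{7}$$
By Lemma 2(c), every unit $v$ satisfies
$$|\langle v,M^I\rangle|\le|\langle w,M^I\rangle|+\|v-w\|\,\|M^I\|\le CL\sqrt{dTf(v)}.$$
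Summing over at most $L$ runs gives the claimed bound on $\langle v,M_t\rangle$.

*The cover stays below $\rho_*$.* We have $\rho_1=1$. Suppose $\rho_t\le\rho_*$. By (7), the last proposed state of each run completed by the end of round $t$ has norm at most
$$\bigl(T+CL\sqrt{dT\rho_*}\bigr)/\beta\le\sqrt{T/d}+CL\sqrt{\rho_*}.$$
Each of the at most $L$ restarts increases the cover's maximum by at most twice that norm. Since $\rho_*\ge L^5$,
$$\rho_{t+1}\le1+2L\sqrt{T/d}+CL^2\sqrt{\rho_*}\le(3L^{-4}+CL^{-1/2})\rho_*\le\rho_*$$
for $C_0$ large. Induction completes the proof. ∎

### B.3 Proof of Lemma 6

*A common calculation.* Let $X_s=m_s+\Delta_s$ with $m_s=\mathbb E_sX_s$. Put $W_t=\sum_{s\le t}\Delta_s$ and $\Sigma_t=\sum_{s\le t}m_s$. Expanding the squares gives
$$\Bigl\|\sum_{s\le t}X_s\Bigr\|^2-\sum_{s\le t}\|X_s\|^2=\|\Sigma_t\|^2+2\langle\Sigma_t,W_t\rangle+2\sum_{s\le t}\langle W_{s-1}-m_s,\Delta_s\rangle-\sum_{s\le t}\|m_s\|^2. \tag{8}$$
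Suppose that, for some $r\ge1$:

- $\|m_s\|\lesssim1$;
- $X_s/\sqrt{r\rho_s}$ is tame;
- $\langle v_s,X_s\rangle/\sqrt{\rho_s}$ is tame for every predictable $v_s$ with $\|v_s\|\le1$.

By (5), $\|W_{s-1}-m_s\|\le L^C\sqrt{rT\rho_s}$ for all $s$. Let $v_s$ be $W_{s-1}-m_s$ divided by this bound, replaced by zero if its norm exceeds one. Apply (5) to $\sqrt{\rho_s}\langle v_s,X_s\rangle$ with $\kappa_s=\rho_s$. It follows that the last two terms of (8) have absolute value $\widetilde O(\sqrt r\,\sigma_t^2)$.

*Fresh directions.* Take $X_s=\widehat\theta_s$ and $r=d$. The three hypotheses follow from (6). For each $t$, the vector $u_t$ is deterministic, so (5) applies to $\langle u_t,\widehat\theta_s\rangle$ with $\kappa_s=\sqrt{f_s(u_t)}$. This proves the first inequality of the lemma. Substituting it into (8) proves the second.

*Stored directions.* Let $\Pi_r$ have rows $g_1/\sqrt r,\dots,g_r/\sqrt r$. Apply Hoeffding's inequality to $\langle g_j,\theta_s\rangle$, and Lemma 11 to the $r$ variables $\langle g_j,u_t\rangle^2$. With the allotted probability, for all $j,s,r,t$,
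$$\langle g_j,\theta_s\rangle^2\le2L,\qquad \bigl|\|\Pi_rS_t\|^2-N_t^2\bigr|\le CLN_t^2/\sqrt r. \tag{9}$$
Condition on stored directions satisfying (9). Take $X_s=r^{-1/2}(y_{s,j})_{j\le r}$, so that $m_s=\Pi_r\theta_s$ and $\|m_s\|^2\le2L$. At most one coordinate of $X_s$ is nonzero. Hence, for $\|v\|\le1$,
$$\|X_s\|\lesssim\sqrt r\,\rho_s,\qquad \mathbb E_s\langle v,X_s\rangle^2=\frac1r\sum_{j\le r}v_j^2\,\frac{2jH}{p_s}\langle g_j,\theta_s\rangle^2\lesssim\rho_s .$$
Since $r\rho_*\lesssim T$, both tameness hypotheses hold. The vector $\Sigma_t=\Pi_rS_t$ is now deterministic, so (5) and (9) give $|\langle\Sigma_t,W_t\rangle|\lesssim N_t\sigma_t$. Combining (8), (9) and $N_t\sigma_t\le N_t^2/\sqrt r+\sqrt r\,\sigma_t^2$ proves the third inequality. ∎

## C Proof of the trade-off lower bound

**Step 1: Define the first phase.** Set $k=1$ if $D=1$, and $k=d-1$ if $D=d$. Fix a unit vector $e$ and identify a $k$-dimensional subspace of $e^\perp$ with $\mathbb R^k$. Put
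$$n=\lfloor T/2\rfloor,\qquad \gamma=\frac h{8T},\qquad \tau^2=\frac{\nu^2\gamma}R,\qquad \omega^2=kn^2\tau^2 .$$
Then $\omega^2\ge k\nu^2Th/(72R)$, $\omega\le h$ and $k\tau^2\le\nu^2$. It suffices to force error $c\omega$.

Draw $\mu\sim\mathcal N(0,\tau^2I_k)$. For $t\le n$, let
$$\theta_t=-\gamma e+\mu+\xi_t ,$$
where the $\xi_t$ are independent centred Gaussians with covariance $\mathrm{diag}(\nu^2,\nu^2I_k/k)$ on $\mathbb Re\oplus\mathbb R^k$. If $T$ is odd, the final loss of the game is zero.

**Step 2: Bound the exploration.** Let $\alpha_t=\langle a_t,e\rangle$, and let $a_t'$ be the projection of $a_t$ on $\mathbb R^k$. Apply the regret assumption to the first phase followed by zero losses. Infeasible sequences contribute at most $1$ by Cauchy–Schwarz, so
$$\mathbb E\sum_{t\le n}\{\gamma(1-\alpha_t)+\langle a_t',\mu\rangle\}\le R+1\le2R .$$
Since $\|a_t'\|^2\le2(1-\alpha_t)$, we have $|\langle a_t',\mu\rangle|\le\frac\gamma2(1-\alpha_t)+\|\mu\|^2/\gamma$. Also $n\mathbb E\|\mu\|^2/\gamma=nk\nu^2/R\le R$. Therefore
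$$\mathbb E\sum_{t\le n}(1-\alpha_t)\le6R/\gamma .$$

**Step 3: Lower-bound the posterior variance.** Let $\mathcal H$ be the first-phase transcript. By (G1), the posterior precision of $\mu$ is
$$P=\tau^{-2}I_k+\sum_{t\le n}\frac{a_t'a_t'^{\mathsf T}}{\nu^2(\alpha_t^2+\|a_t'\|^2/k)},$$
with $0/0=0$. The $t$-th summand has trace at most $k(1-\alpha_t^2)/\nu^2\le2k(1-\alpha_t)/\nu^2$. Step 2 gives $\mathbb E\operatorname{tr}P\le13k/\tau^2$. So, with probability at least $0.99$,
$$\operatorname{tr}P^{-1}\ge k^2/\operatorname{tr}P\ge k\tau^2/1300 .$$

Let $V=\operatorname{tr}\operatorname{Cov}(S_n\mid\mathcal H)$. Given $\mathcal H$ and $\mu$, the $\xi_t$ are independent. Each retains covariance trace at least $\nu^2$, because one measurement removes at most the largest eigenvalue from the trace. Thus $V\ge n\nu^2$.

By (G1), $\operatorname{tr}\operatorname{Cov}(\sum_t\xi_t\mid\mathcal H)\le2n\nu^2$. The triangle inequality in conditional $L^2$ now gives
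$$n\sqrt{\operatorname{tr}P^{-1}}\le\sqrt V+\sqrt{2n\nu^2}\le3\sqrt V .$$
Hence $V\ge c\omega^2$ with probability at least $0.99$.

**Step 4: Finish obliviously when $D=1$.** Use the loss $\gamma e$ for the next $n$ rounds. This reveals nothing, so $\widehat N_T$ is $\mathcal H$-measurable. Also $\mathbb E\|S_T\|^2=\omega^2+2n\nu^2\le73\omega^2$, so $\|S_T\|\le100\omega$ with probability at least $0.99$.

Given $\mathcal H$, the vector $S_T$ is a planar Gaussian with variance at least $V/2$ along a principal axis. The annulus
$$\bigl\{S:\ \|S\|\le100\omega,\ \bigl|\|S\|-\widehat N_T\bigr|\le\epsilon\omega\bigr\}$$
meets every line in length at most $40\sqrt\epsilon\,\omega$. When $V\ge c\omega^2$, conditioning on the other principal coordinate bounds its probability by $C\sqrt\epsilon$. For a small absolute $\epsilon$, the error thus exceeds $\epsilon\omega$ with probability at least $0.97$.

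**Step 5: Finish with one inspection when $D=d$.** Let $S_n'$ be a conditionally independent copy of $S_n$ given $\mathcal H$. By (G1), the adversary can sample it from the first-phase actions and feedback. Consider two continuations for the next $n$ rounds: the constant loss $-S_n/n$, and the constant loss $-S_n'/n$.

The pairs $(\mathcal H,S_n)$ and $(\mathcal H,S_n')$ have the same law, so $\widehat N_T$ has the same law under both continuations. Under the first, $N_T=0$. Under the second, Step 3 and (G2) give $N_T=\|S_n-S_n'\|\ge2c'\omega$ with probability at least $0.98$, for an absolute $c'>0$.

Let $q=\mathbb P(\widehat N_T\le c'\omega)$. The error is at least $c'\omega$ with probability at least $1-q$ under the first continuation, and at least $q-0.02$ under the second. One of these probabilities is at least $0.49$.

**Step 6: Bound the size of the regret.** Both $\mathbb E\|S_n\|$ and $\mathbb E|\sum_{t\le n}Y_t|$ are at most $n\gamma+\omega+\nu\sqrt{2n}\le Ch$. The learner's second-phase loss is at most $n\gamma$, $\|S_n\|$ or $\|S_n'\|$ in absolute value. Hence $\mathbb E|\mathrm{Reg}_T|\le Ch$ in every construction.

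After enlarging $C$, Markov's inequality gives $|\mathrm{Reg}_T|\le Ch$ with probability at least $0.99$. Intersecting with the error and feasibility events leaves probability at least $1/3$. This proves Theorem 9. ∎

## D Proof of the lower bound for other action sets

**A testing bound.** Consider two oblivious loss laws, each feasible with probability at least $0.99$, whose transcripts are within total variation $0.1$. Suppose $\mathbb E\bigl|\|S_T\|_*-r_j\bigr|\le B$ under law $j\in\{0,1\}$.

A learner with guaranteed error $E$ has $|\widehat N_T-r_j|\le E+10B$ with probability at least $2/3-0.11$ under law $j$. If these two intervals were disjoint, the total variation would be at least $2(2/3-0.11)-1>0.1$. Therefore
$$E\ge|r_0-r_1|/2-10B. \tag{10}$$

By John's theorem, choose coordinates with $\|\theta\|_*\le\|\theta\|\le\sqrt d\,\|\theta\|_*$. In particular, $\mathsf C\le\sqrt d$.

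### D.1 Large cotype hides one direction

Choose nonzero vectors $x_i$ with $\sum_i\|x_i\|_*^2\ge\mathsf C^2/4$ such that $Z=\sum_i\zeta_ix_i$ satisfies $\mathbb E\|Z\|_*^2=1$. Under the null law, the losses are independent copies of $\nu Z$. With $0/0=0$, put
$$T_i=\mathbb E_0\sum_t\frac{\langle a_t,x_i\rangle^2}{\sum_j\langle a_t,x_j\rangle^2}.$$
Since $\sum_iT_i\le T$, some $i$ has $T_i\le4T\|x_i\|_*^2/\mathsf C^2$.

The alternative adds $\nu mx_i$ to every loss, where $m=\mathsf C/(10\sqrt T\|x_i\|_*)$. Both laws are feasible with the required probability, by Gaussian concentration and $\|mx_i\|_*\le1$. The chain rule gives transcript divergence $m^2T_i/2\le0.02$, so Pinsker's inequality bounds the total variation by $0.1$.

Apply (10) with $r_0=0$, $r_1=\nu\mathsf C\sqrt T/10$ and $B=\nu\sqrt T$. This gives
$$\mathcal E_T(K)\ge\nu\sqrt T\,(\mathsf C/20-10). \tag{11}$$

### D.2 Large type hides a change of scale

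**Step 1: Define the laws.** Choose vectors $v_1,\dots,v_n$ with $\|v_i\|_*=1$ and positive weights $w_i$ summing to one, such that $Z=\sum_i\zeta_i\sqrt{w_i}\,v_i$ satisfies $\mathbb E\|Z\|_*^2\ge\mathsf T^2/4$. The law of $Z$ depends only on $\Sigma=\sum_iw_iv_iv_i^{\mathsf T}$, so Carathéodory's theorem lets us take $n\le d^2$.

Every $a\in K$ has $\operatorname{Var}\langle a,Z\rangle\le1$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}\|Z\|_*\le1$, and hence $\mathbb E\|Z\|_*\ge\mathsf T/2-1$.

For $\eta\in[0,1]$, let $m_i$ be $\eta\zeta_i/\sqrt{Tw_i}$ clipped to $[-\frac12,\frac12]$. Given $m$, draw independent losses
$$\theta_t=\tfrac12\bigl(\xi_tv_{I_t}+U_t/d\bigr).$$
Here $I_t\sim w$, and given $I_t$ the scalar $\xi_t$ has density $(1+m_{I_t}\xi)/2$ on $[-1,1]$. The vector $U_t$ is independent and uniform on the unit ball of $\|\cdot\|_*$. All these losses are feasible. The null law has $\eta=0$.

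**Step 2: Compare the transcripts.** A zero action reveals nothing, and rescaling a nonzero action does not change its information. So fix $a$ on the boundary of $K$.

The density $\psi$ of $\langle a,U_t\rangle$ is even and log-concave on $[-1,1]$. The unit ball of $\|\cdot\|_*$ contains a double cone over its central section, with apexes at heights $\pm1$. This gives $\psi(0)\le d/2$.

Let $\varphi_i$ be the null density of $y=2\langle a,\theta_t\rangle$ given $I_t=i$. It is even, log-concave and supported on $[-2,2]$, so
$$\varphi_i(y)\le\min\{d^2/2,\ 1/(2|y|)\},\qquad \int\max_i\varphi_i\le1+\log(2d^2).$$

Put $\varphi=\sum_iw_i\varphi_i$. Given $m$, the likelihood ratio of $y$ is $1+\sum_im_iq_i(y)\in[\frac12,\frac32]$, where
$$q_i(y)=\mathbb E_0[\xi_t\mathbf 1\{I_t=i\}\mid y],\qquad |q_i|\le w_i\varphi_i/\varphi .$$
Since $-\log(1+z)\le-z+z^2$ for $|z|\le\frac12$, the one-round divergence $\mathrm{KL}(P_0\|P_m)$ is at most $\mathbb E_0(\sum_im_iq_i)^2$. The $m_i$ are independent and centred, so its average over $m$ is at most
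$$\frac{\eta^2}T\int\frac{\sum_iw_i\varphi_i^2}{\varphi}\le\frac{\eta^2}T\{1+\log(2d^2)\}.$$
In the chain rule, actions are drawn under the null law and do not depend on $m$. Convexity of the divergence and Pinsker's inequality therefore give total variation at most $0.1$ when $\eta^2=c/\log d$.

**Step 3: Compare the norms.** We use Zhai [2018, Theorem 1.1]: the normalised sum of $T$ i.i.d. centred vectors in $\mathbb R^d$ of Euclidean norm at most $b$ is within $5\sqrt d\,b(1+\log T)/\sqrt T$, in $\mathcal W_2$, of the Gaussian with the same covariance.

Given $m$, the vector $\xi_tv_{I_t}$ has mean $\mu_m=\frac13\sum_iw_im_iv_i$ and covariance $\Sigma/3-\mu_m\mu_m^{\mathsf T}$. With $b=2\sqrt d$ and $T\ge d^4$, the distance in Zhai's theorem is at most $C$. Adding an independent standard normal multiple of $\mu_m$ restores the covariance $\Sigma/3$, at expected cost at most $1$ in $\|\cdot\|_*$.

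The uniform noise satisfies $\mathbb E\|\sum_tU_t\|_*/d\le\sqrt T$. The clipping error satisfies
$$\mathbb E\Bigl\|\sqrt T\mu_m-\frac\eta3Z\Bigr\|_*\le\sum_i\sqrt{w_i}\,\mathbb E\bigl[|\zeta_i|\mathbf 1\{|\zeta_i|>\sqrt{Tw_i}/2\}\bigr]\le\frac{2n}{\sqrt T}\le2 .$$
So $2S_T/\sqrt T$ can be coupled, within expected distance $C$, to $\frac\eta3Z+Z'/\sqrt3$, where $Z'$ is an independent copy of $Z$. Consequently,
$$\mathbb E\Bigl|\,\|S_T\|_*-\frac{\sqrt T}2\sqrt{\frac13+\frac{\eta^2}9}\;\mathbb E\|Z\|_*\Bigr|\le C\sqrt T .$$

Apply (10) to the laws with $\eta=0$ and $\eta^2=c/\log d$. This gives
$$\mathcal E_T(K)\ge\sqrt T\,(c\,\mathsf T/\log d-C).$$
Together with (11) and Kwapień's theorem, this proves Theorem 10. ∎
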